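\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb R}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\Let}{\coloneqq}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathfrak F}
\newcommand{\Reach}{\mathfrak R}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\Um}{U_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

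\title[A short proof of mean-square boundedness]{A short proof of mean-square boundedness for Lyapunov stable systems with bounded controls and a noisy control channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stabilizable, Lyapunov stable linear systems driven by independent disturbances with bounded fourth moments. Chatterjee, Amin, Hokayem, Lygeros and Sastry showed that a saturated policy keeps such a system mean-square bounded across a control channel with i.i.d.\ multiplicative noise, under conditions on the channel and the control authority. Their proof rests on a moment theorem of Pemantle and Rosenthal. We give a self-contained proof that telescopes one elementary inequality for the functions $\norm y^4/(\norm y^2+s^2)$. If the channel noise is independent of the disturbances and has a finite fourth moment and a mean with nonzero entries, the proof needs no restriction on its noise-to-signal ratio.
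\end{abstract}

\maketitle

\section{Introduction}

In a networked control system the actuators have limited authority, and the commands they receive may be corrupted in transit. \citet{CAHLS} proved that a stabilizable, Lyapunov stable linear plant can nevertheless be kept mean-square bounded. They require disturbances with bounded fourth moments, a channel that is not too noisy, and sufficient control authority. Their result extends that of \citet{RCMHL} for a perfect channel.

The difficulty is that a bounded control pulls a large state towards the origin only at bounded speed, so the second moment obeys no contraction. Both articles overcome this by invoking Theorem 1 of \citet{PR}, which turns negative drift and moment bounds on the increments into moment bounds that are uniform in time. That theorem is proved by decomposing paths at the last visit to a half-line, applying Burkholder's inequality, estimating hitting probabilities, and decomposing again at the first large jump. The extension by \citet{GC} also uses a last-visit decomposition, Burkholder's inequality and stopping times. Each of these two papers contains a shorter preliminary argument, but neither of those arguments obtains second moments from fourth moments. \citet{KP} prove analogous bounds in continuous time.

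For disturbances with mean zero, the lower bound on the control authority was later removed. For a perfect channel see \citet{CRHL} and \citet{GC}, and for Bernoulli erasures see \citet{MCQ}.

This article proves both results of \citet{CAHLS} directly, by means of the functions
\[
V_s(y)\Let\frac{\norm y^4}{\norm y^2+s^2},\qquad s>0.
\]
Let $(y_n)$ be the marginally stable part of the state, suitably subsampled, and let $a>0$ be the speed at which it drifts towards the origin. A few lines of algebra give
\begin{equation}\label{e:key}
\EE[V_s(y_{n+1})]\le\EE[V_{s+a}(y_n)]+K/s^2
\end{equation}
for a constant $K$. We apply this with $s=a,2a,3a,\dots$, going backwards in time, and the errors are summable. No stopping time, path decomposition or martingale inequality is needed.

The policies, the splitting of the state and the subsampling are those of \citet{RCMHL} and \citet{CAHLS}. Sequences of Lyapunov functions are a known device in the theory of subgeometric ergodicity \citep{TT,DFMS}. Drift conditions on the squared norm, like the first inequality in \eqref{e:h} below, are standard in queueing theory, see, e.g., \citet{Neely}. Our contribution is the choice of $V_s$ and the inequality \eqref{e:key}, which to our knowledge are new.

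\subsection*{Notation}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\norm\cdot$ for the Euclidean norm and the induced matrix norm, $\odot$ for the entrywise product, and $\mathbf 1_m$ for $(1,\dots,1)\in\R^m$. Conditional expectation given $\F$ is $\EE^{\F}$. For $r>0$, $\sat_r(z)$ equals $z$ if $\norm z\le r$ and $rz/\norm z$ otherwise. Thus
\begin{equation}\label{e:sat}
\langle z,\sat_r(z)\rangle=\norm z\min\{\norm z,r\}\ge r\norm z-r^2.
\end{equation}

We describe the model in \S\ref{s:problem}, state the results in \S\ref{s:main}, and prove them in \S\ref{s:proofs}.

\section{Problem Setup}\label{s:problem}

The plant is
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+B(\nu_t\odot u_t)+w_t,\qquad x_0=\bar x,\quad t\in\Nz,
\end{equation}
with state $x_t\in\R^d$, control $u_t\in\R^m$, disturbance $w_t\in\R^d$ and channel noise $\nu_t\in\R^m$. The initial state $\bar x$ is deterministic. A policy is \emph{$k$-history dependent} if each $u_t$ is a Borel function of $t$ and the $k$ most recent states. It is \emph{admissible} if $\norm{u_t}\le\Um$ for all $t$, where $\Um>0$ is the \emph{control authority}.

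\begin{prob}
Give conditions on $\Um$, and an admissible policy, under which $\sup_{t}\EE[\norm{x_t}^2]<\infty$ for every $\bar x\in\R^d$.
\end{prob}

\begin{assumption}\label{a:basic}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item $A$ is Lyapunov stable: its eigenvalues have modulus at most $1$, and those of modulus $1$ are semisimple.
\item $(A,B)$ is stabilizable.
\item The $w_t$ are independent, and $C_4\Let\sup_t\EE[\norm{w_t}^4]<\infty$.
\item The sequences $(w_t)$ and $(\nu_t)$ are independent of each other.
\end{enumerate}
\end{assumption}

Condition (iv) is implicit in \citet{CAHLS}, whose proofs treat both noises as independent of the past states. Remark \ref{r:indep} shows that it can be dropped under their hypotheses. The $w_t$ need not be centered or identically distributed. We let $C_1$ be any upper bound on $\sup_t\EE[\norm{w_t}]$, and put
\[
C_0\Let\sup_t\norm{\EE[w_t]}\le C_1.
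\]

Like \citet{CAHLS}, we work throughout in real Jordan coordinates. By (i), these can be chosen so that
\[
A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},
\]
where $A_1$ has spectral radius less than $1$ and $A_2$ is orthogonal. The corresponding parts of a vector $x\in\R^d$ are $x^{(1)}$ and $x^{(2)}$. We assume that the block $A_2$ is present, since otherwise the zero control suffices, by \eqref{e:schur} below. By (ii) the pair $(A_2,B_2)$ is reachable. Let $\kappa$ be the least integer for which
\[
\Reach\Let\begin{bmatrix}A_2^{\kappa-1}B_2&\cdots&A_2B_2&B_2\end{bmatrix}
\]
has full row rank. The Moore--Penrose pseudoinverse $\Reach^+$ then satisfies $\Reach\Reach^+=I$.

We call $\{\kappa n,\dots,\kappa n+\kappa-1\}$ the \emph{$n$-th block} of times, and stack its controls and channel noises in chronological order into $\uu_n,\bnu_n\in\R^{\kappa m}$.

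\section{Main Results}\label{s:main}

In the first result the channel acts afresh at every step.

\begin{assumption}\label{a:key}
Assumption \ref{a:basic} holds, and:
\begin{enumerate}[label=(\roman*),start=5]
\item The $\nu_t$ are i.i.d., $\EE[\norm{\nu_0}^4]<\infty$, and all entries of $\mu\Let\EE[\nu_0]$ are nonzero.
\item $\Um>\kappa C_0\beta\norm{\Reach^+}$, where $\beta\Let\max_i|\mu_i|^{-1}$.
\end{enumerate}
\end{assumption}

Let $\bmu\Let\EE[\bnu_0]$, and let $\bmu^{(-1)}$ be its entrywise reciprocal.

\begin{proposition}\label{p:main}
Let Assumption \ref{a:key} hold, and let $\kappa C_0<r\le\Um/(\beta\norm{\Reach^+})$. Then the $\kappa$-history dependent policy
\begin{equation}\label{e:policy}
\uu_n=-\bigl(\Reach^+\sat_r(A_2^\kappa x^{(2)}_{\kappa n})\bigr)\odot\bmu^{(-1)}
\end{equation}
is admissible, and there is a constant $c$ such that in closed loop
\begin{equation}\label{e:bound}
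\EE[\norm{x_t}^2]\le c\,(1+\norm{\bar x}^2)\qquad\text{for all }t\in\Nz\text{ and }\bar x\in\R^d.
\end{equation}
\end{proposition}

\begin{remark}
Proposition \ref{p:main} contains the main result of \citet[Proposition 3.2]{CAHLS}. There $\nu_0$ is assumed bounded. Since $[A_2^{\kappa-1}\ \cdots\ A_2\ \ I]$ has norm $\sqrt\kappa$, the two technical conditions imposed there read
\begin{equation}\label{e:old}
\rho\Let\kappa\beta\sqrt{\sigma}\,\norm{\Reach^+}\norm{\Reach}<1,\qquad
\Um>\frac{\kappa C_1\beta\norm{\Reach^+}}{1-\rho},
\end{equation}
where $\sigma\Let\EE[\norm{\nu_0-\mu}^2]$. These imply (vi), which does not involve the noise-to-signal ratio $\beta\sqrt\sigma$.

The constant $c$ depends only on $A$, $B$, $\Um$, $r$, $C_0$, $C_4$ and $\EE[\norm{\nu_0}^4]$. The notation of \citet{CAHLS} displays no dependence on the disturbances beyond $C_1$, but some is unavoidable, because $\EE[\norm{x_1}^2]$ is at least the variance of $w_0$.
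\end{remark}

In the second result the controls of a block travel in one packet, which is either buffered at the actuator or lost.

\begin{assumption}\label{a:burst}
Assumption \ref{a:basic} holds, and:
\begin{enumerate}[label=(\roman*$'$),start=5]
\item $\nu_t=\eta_n\mathbf 1_m$ for $t$ in the $n$-th block, where the $\eta_n\in\{0,1\}$ are i.i.d.\ with $\PP(\eta_n=1)=p>0$.
\item $\Um>\kappa C_0\norm{\Reach^+}/p$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{p:burst}
Let Assumption \ref{a:burst} hold, and let $\kappa C_0/p<r\le\Um/\norm{\Reach^+}$. Then the $\kappa$-history dependent policy
\begin{equation}\label{e:burst}
\uu_n=-\Reach^+\sat_r(A_2^\kappa x^{(2)}_{\kappa n})
\end{equation}
is admissible, and \eqref{e:bound} holds in closed loop for some constant $c$.
\end{proposition}

This contains \citet[Proposition 3.5]{CAHLS}, which assumes (vi$'$) with $C_1$ in place of $C_0$.

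\begin{example}
Take the scalar plant $x_{t+1}=x_t+\nu_tu_t+w_t$ under (iii)--(v), with $\mu>0$ and $\EE[w_t]=C_0$ for all $t$. By Proposition \ref{p:main}, any authority $\Um>C_0/\mu$ suffices, however large the variance of the channel. This threshold cannot be lowered: if $\Um<C_0/\mu$, then under every admissible policy $\EE[x_t]$ increases by at least $C_0-\mu\Um>0$ at each step.
\end{example}

\section{Proofs of Propositions \ref{p:main} and \ref{p:burst}}\label{s:proofs}

\begin{lemma}\label{l:key}
Let $(y_n)_{n\in\Nz}$ be random vectors adapted to a filtration $(\F_n)$, with $y_0$ deterministic. Let $Q$ be an orthogonal matrix, and put $D_n\Let y_{n+1}-Qy_n$. Suppose that there are $a,b,L>0$ such that, for all $n$,
\begin{equation}\label{e:hyp}
\EE^{\F_n}[\norm{D_n}^4]\le L^4,\qquad
\bigl\langle Qy_n,\EE^{\F_n}[D_n]\bigr\rangle\le b-a\norm{y_n}.
\end{equation}
Then $\EE[\norm{y_n}^2]\le\norm{y_0}^2+c_0$ for all $n$, where $c_0$ depends only on $a$, $b$ and $L$.
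\end{lemma}

\begin{proof}
Fix $n$, and put $\xi\Let\norm{y_n}$ and $h\Let\norm{y_{n+1}}^2-\xi^2=2\langle Qy_n,D_n\rangle+\norm{D_n}^2$. Then $h^2\le8\xi^2\norm{D_n}^2+2\norm{D_n}^4$. With $C\Let2b+8L^2+2L^4$, the hypotheses therefore give
\begin{equation}\label{e:h}
\EE^{\F_n}[h]\le C-2a\xi,\qquad \EE^{\F_n}[h^2]\le C(1+\xi^2).
\end{equation}

Let $s>0$ and $N\Let\xi^2+s^2$. We use the identities
\[
V_s(y)=\norm y^2-s^2+\frac{s^4}{\norm y^2+s^2},\qquad
\frac1{N+h}=\frac1N-\frac h{N^2}+\frac{h^2}{N^2(N+h)}.
\]
Since $N$ and $N+h$ are both at least $s^2$, they yield
\begin{equation}\label{e:space}
V_s(y_{n+1})-V_s(y_n)=\Bigl(1-\frac{s^4}{N^2}\Bigr)h+\frac{s^4h^2}{N^2(N+h)}\le\frac{\theta\xi^2h+h^2}{N},
\end{equation}
where $\theta\Let1+s^2/N\in[1,2]$ is $\F_n$-measurable. Next, since $\xi(2s+a)\le2\xi(s+a)\le\xi^2+(s+a)^2$,
\begin{equation}\label{e:time}
V_s(y_n)-V_{s+a}(y_n)=\frac{a\xi^3}{N}\cdot\frac{\xi(2s+a)}{\xi^2+(s+a)^2}\le\frac{a\xi^3}{N}.
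\end{equation}
Add \eqref{e:space} and \eqref{e:time}, and apply \eqref{e:h}. As $\theta\xi^2(C-2a\xi)\le2C\xi^2-2a\xi^3$, we get
\[
\EE^{\F_n}[V_s(y_{n+1})]-V_{s+a}(y_n)\le\frac{C+3C\xi^2-a\xi^3}{N}\le\frac K{s^2},
\]
where $K\Let C+4C^3/a^2$ is the maximum of the numerator over $\xi\ge0$. Taking expectations proves \eqref{e:key} for all $n$ and $s$.

Finally, $\norm y^2-s^2\le V_s(y)\le\norm y^2$. Applying \eqref{e:key} successively with $s=a,2a,\dots,na$, we obtain
\[
\EE[\norm{y_n}^2]-a^2\le\EE[V_a(y_n)]\le V_{(n+1)a}(y_0)+\sum_{k=1}^n\frac K{(ka)^2}\le\norm{y_0}^2+\frac{2K}{a^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Propositions \ref{p:main} and \ref{p:burst}]
The controls of the $n$-th block depend only on $x_{\kappa n}$, and the upper bounds on $r$ give $\norm{\uu_n}\le\Um$. So both policies are $\kappa$-history dependent and admissible.

Let $\F_n$ be generated by $(w_t,\nu_t)_{t<\kappa n}$. Then $x_{\kappa n}$ and $\uu_n$ are $\F_n$-measurable, and the noises of the $n$-th block are independent of $\F_n$. Write \eqref{e:sys} as $x_{t+1}=Ax_t+v_t$. Since $\norm{v_t}\le\norm B\Um\norm{\nu_t}+\norm{w_t}$, there is a constant $\ell>0$, independent of $\bar x$ and $n$, such that $\EE^{\F_n}[\norm{v_t}^4]\le\ell^4$ for all $t$ in the $n$-th block.

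We apply Lemma \ref{l:key} to $y_n\Let x^{(2)}_{\kappa n}$ and $Q\Let A_2^\kappa$. Here
\[
D_n=\sum_{j=0}^{\kappa-1}A_2^{\kappa-1-j}v^{(2)}_{\kappa n+j}
=\Reach(\bnu_n\odot\uu_n)+\sum_{j=0}^{\kappa-1}A_2^{\kappa-1-j}w^{(2)}_{\kappa n+j}.
\]
As $A_2$ is orthogonal, the first expression and Minkowski's inequality give the first condition in \eqref{e:hyp} with $L=\kappa\ell$. The second expression and $\Reach\Reach^+=I$ give
\[
\EE^{\F_n}[D_n]=-\gamma\sat_r(Qy_n)+e_n,\qquad\norm{e_n}\le\kappa C_0,
\]
where $\gamma=1$ for the policy \eqref{e:policy} and $\gamma=p$ for the policy \eqref{e:burst}. By \eqref{e:sat}, the second condition in \eqref{e:hyp} holds with $a=\gamma r-\kappa C_0>0$ and $b=r^2$. Hence $\EE[\norm{y_n}^2]\le\norm{\bar x}^2+c_0$ for all $n$.

For $t$ in the $n$-th block, Minkowski's inequality now gives
\begin{align}
\EE[\norm{x^{(2)}_t}^2]^{1/2}&\le\EE[\norm{y_n}^2]^{1/2}+\kappa\ell,\label{e:between}\\
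\EE[\norm{x^{(1)}_t}^2]^{1/2}&\le(\norm{\bar x}+\ell)\sum_{j\ge0}\norm{A_1^j}.\label{e:schur}
\end{align}
The series converges because $A_1$ has spectral radius less than $1$. This proves \eqref{e:bound}.
\end{proof}

The proofs above do not use the following two remarks.

\begin{remark}
Lemma \ref{l:key} includes the case of the Pemantle--Rosenthal theorem quoted in \citet[Proposition 4.1]{CAHLS}. That case concerns a nonnegative process that starts below a level $J$, has drift at most $-a$ above $J$, and has increments with conditional fourth moments at most $L^4$. Conditionally on its initial value, such a process satisfies \eqref{e:hyp} in its natural filtration with $Q=1$ and $b=J(L+a)$.
\end{remark}

\begin{remark}\label{r:indep}
Under the hypotheses of \citet{CAHLS}, and with the largest permitted $r$, both propositions hold without (iv). These hypotheses include \eqref{e:old} in the first case and $\Um>\kappa C_1\norm{\Reach^+}/p$ in the second. If we put $\rho\Let1-p$ in the second case, both give $r>\rho r+\kappa C_1$.

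Let $Z'_n\Let\norm\Reach\Um\norm{\bnu_n-\bmu}$ in the first case and $Z'_n\Let(1-\eta_n)r$ in the second. Let $Z''_n$ be the sum of $\norm{w_t}$ over the $n$-th block. Then $\EE[Z'_n]\le\rho r$ and $\EE[Z''_n]\le\kappa C_1$. Writing $(\cdot)_+$ for the positive part, we have
\[
\norm{y_{n+1}}\le(\norm{y_n}-r)_++Z'_n+Z''_n.
\]
Split $r=r'+r''$ with $r'>\rho r$ and $r''>\kappa C_1$. Starting from $q'_0=q''_0=\norm{y_0}$, define
\[
q'_{n+1}\Let(q'_n-r')_++Z'_n,\qquad q''_{n+1}\Let(q''_n-r'')_++Z''_n.
\]
By induction, $\norm{y_n}\le q'_n+q''_n$. The $Z'_n$ are independent with bounded fourth moments, and $q'_{n+1}-q'_n=Z'_n-\sat_{r'}(q'_n)$. By \eqref{e:sat}, Lemma \ref{l:key} applies to $(q'_n)$ in its natural filtration, with $Q=1$ and $a=r'-\rho r$. It applies in the same way to $(q''_n)$, with $a=r''-\kappa C_1$. The estimates \eqref{e:between} and \eqref{e:schur} need no independence, so \eqref{e:bound} follows.
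\end{remark}

\end{document}
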